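# Clipping Likelihoods: The Price of Extending Approximately Private Algorithms

Claude

*Autonomous unpublished manuscript*

## Abstract

Many algorithms are differentially private only under a promise that the data is well behaved. For pure differential privacy the promise can always be removed: Borgs, Chayes, Smith and Zadik showed that an algorithm that is $\varepsilon$-private on a set of inputs extends to one that is $2\varepsilon$-private on all inputs. We show that this fails for approximate and for concentrated differential privacy, and we determine the loss up to constant factors. On datasets of $n$ records, with polynomially related values of $\delta$, the privacy parameter $\varepsilon$ becomes $\Theta(\sqrt{\varepsilon\log n})$. To guarantee an $(\varepsilon,\delta)$-private extension of every $\rho$-zCDP algorithm, $\rho=\Theta\big(\varepsilon^3/(\log n\,\log(1/\delta))\big)$ is the threshold. Our extension resembles an argument from the analysis of noisy SGD, in which clipping enforces privacy but is inactive on well-behaved data. We clip log-likelihoods instead of gradients. The matching lower bound uses a single noisy minibatch sum.

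## 1 Introduction

Differential privacy (Dwork et al., 2006) must hold for every dataset, while accuracy is usually needed only for reasonable ones. This suggests designing algorithms in two steps. First, find an algorithm that is accurate and private on a set $H$ of reasonable datasets. Then change it outside $H$ so that it is private everywhere. We call the result an *extension*.

Noisy stochastic gradient descent is an example. Avdiukhin, Dinitz, Fan and Yaroslavtsev (2024) study it without gradient clipping, assuming a smooth objective and light-tailed gradients. Using a gradient bound of H. Fang et al. (2023), they observe that under these assumptions the clipped algorithm of Abadi et al. (2016) almost never clips. The two algorithms therefore agree outside a rare event, whose probability is charged to $\delta$. Privacy comes from the clipped algorithm, and second-order convergence is proved for the simpler unclipped one. In our terms, clipped SGD is an extension of noisy SGD, up to that rare event.

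Gradient clipping relies on the loss being a sum over records. For pure privacy, no such structure is needed. Borgs et al. (2018a,b) proved that every algorithm that is $\varepsilon$-private on $H$ has a $2\varepsilon$-private extension. Their theorem does not apply when $\delta>0$, so it excludes Gaussian noise and any analysis that discards a rare event. To our knowledge, it has remained unknown whether the theorem has an analogue for approximate privacy.

> *Can every approximately private algorithm be extended to all inputs, and at what cost?*

### 1.1 Our Results

An extension always exists, but in general it costs more than a constant factor.

**Theorem 1.1** (Informal, see Theorems 3.1 and 4.1 and Corollary 3.5). *Consider datasets of $n$ records from any universe with at least two elements. Let $\delta\le1/n$, $\delta_0\le\delta^{100}$, and $n^{-1/20}\log(1/\delta)\le\varepsilon\le c\log n$ for a small constant $c$.*

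1. *The largest $\varepsilon_0$ such that every algorithm that is $(\varepsilon_0,\delta_0)$-private on a set of inputs has an $(\varepsilon,\delta)$-private extension is*
$$\Theta\left(\min\left\{\varepsilon,\ \frac{\varepsilon^2}{\log n}\cdot\frac{\log(1/\delta_0)}{\log(1/\delta)}\right\}\right).$$
2. *The largest $\rho$ such that every algorithm that is $\rho$-zCDP on a set of inputs has an $(\varepsilon,\delta)$-private extension is*
$$\Theta\left(\frac{\varepsilon^3}{\log n\,\log(1/\delta)}\right).$$

The extension has exactly the original output distribution on $H$. Its guarantee does not depend on the data universe or the output space, and both may be infinite. Like the construction of Borgs et al., it is not computationally efficient in general.

**Projection and testing.** The standard general method tests privately whether the input is near $H$, and then runs the algorithm on the nearest point of $H$. The table compares what the two methods require for an $(\varepsilon,\delta)$-private extension. Here $L=\log(1/\delta)\ge\log n$, and constants are omitted.

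| Guarantee on $H$ | Projection and testing | This paper (tight) |
|---|---|---|
| $(\varepsilon_0,\delta_0)$ with $\log(1/\delta_0)=100L$ | $\varepsilon_0=\varepsilon^2/L$ | $\varepsilon_0=\varepsilon^2/\log n$ |
| $(\varepsilon_0,\delta_0)$ with $\log(1/\delta_0)=100L\log n/\varepsilon$ | $\varepsilon_0=\varepsilon^2/L$ | $\varepsilon_0=\varepsilon$ |
| $\rho$-zCDP | $\rho=\varepsilon^4/L^3$ | $\rho=\varepsilon^3/(L\log n)$ |

When $\delta$ and $\delta_0$ are both inverse polynomials in $n$, our lower bound shows that the standard method is already optimal.

**Weaker goals.** One might hope to do better by preserving only the accuracy of the algorithm. Our lower bound rules this out, because it is proved for a search problem. The quadratic loss in $\varepsilon$ persists even when the allowed failure probability is a small constant.

**Other neighbor relations.** Appendix A treats an arbitrary finite graph of neighboring inputs. The answer is the same with $\log n$ replaced by $\log(1/\delta)$.

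**Broader impact.** Per-example clipping is not directly available when the loss couples different records, as in contrastive learning or learning on graphs. Corollary 3.6 covers such losses whenever the gradient has bounded sensitivity on reasonable data. The lower bound is also a caution: a privacy parameter established on reasonable data alone can be much smaller than what is achievable on all data.

### 1.2 Technical Overview

Fix an output $y$ and view its log-likelihood as a function of the dataset. Pure privacy says that this function is Lipschitz on $H$, so the formula of McShane (1934) extends it. Approximate privacy says only that each *pair* of datasets satisfies the Lipschitz condition for *most* $y$. Every output may violate the condition for some pair.

Our argument resembles that of Avdiukhin et al.: enforce the required bound by clipping, show that clipping is inactive on $H$, and charge the exceptional event to $\delta$. To keep that event rare, our clipping operator reads only the $n^{O(k)}$ datasets obtained by erasing $O(k)$ records. A union bound then allows $k\approx\log(1/\delta_0)/\log n$.

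A private test lets us ignore inputs farther than $R\approx L/\varepsilon$ from $H$. Projecting the remaining inputs onto $H$ creates jumps of size about $\varepsilon_0R$ in the log-likelihood. Clipping spreads each jump over $k$ steps, which gives $\varepsilon\approx\varepsilon_0R/k$.

For the lower bound, $H$ is an error-correcting code, and the algorithm publishes a random minibatch together with its noisy sum. Two codewords differ in many positions, but the minibatch contains very few of them. The algorithm is therefore very private on $H$. However, every input is close to a codeword, so a globally private algorithm that is accurate on $H$ is accurate everywhere. We rule this out by changing records inside the published minibatch.

### 1.3 Related Work

**Extensions in differential privacy.** Lipschitz extensions of real-valued statistics were introduced to privacy by Blocki et al. (2013) and Kasiviswanathan et al. (2013). Raskhodnikova and Smith (2016) studied vector-valued statistics. The closest result to ours is the pure extension theorem of Borgs et al. (2018a,b). They used it for graphon estimation, and Tzamos et al. (2020) used it for median estimation.

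**Removing promises when $\delta>0$.** Privately testing the distance to a set is the propose-test-release method of Dwork and Lei (2009). Brown et al. (2021) combine it with projection in one of their mean estimators, which has a quadratic dependence on $1/\varepsilon$. Ghazi et al. (2023) give a related transformation based on deletions. Better bounds are known for particular promises (Tsfadia et al., 2022; Brown et al., 2023). Our lower bound shows that such results must use the structure of the problem.

**Stabilizing a function by deletions.** Reducing the sensitivity of a real-valued function by evaluating it on subsets of the data is an idea found in Cummings and Durfee (2020), J. Fang et al. (2022) and Linder et al. (2025). Our operator is a variant of the monotonization used in this line of work. We apply it to the log-likelihood of each output, where its hypothesis holds only with high probability.

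**Roadmap.** Section 2 gives definitions. Section 3 constructs the extension, and Section 4 proves the lower bound. Appendix A treats general graphs.

## 2 Preliminaries

A dataset is an element of $\mathcal U^n$, and $d$ is the Hamming distance. Datasets at distance one are *neighbors*. An algorithm assigns to each input a probability measure on a measurable output space. The set $H\subseteq\mathcal U^n$ is nonempty. Logarithms are natural, and
$$L=\log(1/\delta),\qquad L_0=\log(1/\delta_0).$$

For finite measures, $P\approx_{a,b}Q$ means that $P(E)\le e^aQ(E)+b$ and $Q(E)\le e^aP(E)+b$ for every event $E$.

**Definition 2.1** (Differential privacy). An algorithm $M$ is $(\varepsilon,\delta)$-DP if $M(x)\approx_{\varepsilon,\delta}M(x')$ for all neighbors $x,x'$.

We use three standard facts (Dwork and Roth, 2014). Post-processing preserves $\approx_{a,b}$. The parameters add under independent products of probability measures. Finally, an $(\varepsilon,\delta)$-DP algorithm satisfies $M(x)\approx_{t\varepsilon,\,te^{t\varepsilon}\delta}M(x')$ whenever $d(x,x')\le t$. This last fact is called group privacy.

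A set $H$ may contain no neighbors at all. As in Borgs et al., privacy on $H$ must therefore constrain pairs at every distance. We ask for the condition that group privacy makes necessary.

**Definition 2.2** (Privacy on a set). Let $M$ be defined on $H$. It is *$(\varepsilon_0,\delta_0)$-DP on $H$* if, for all $x,x'\in H$ and $t=d(x,x')$,
$$M(x)\approx_{t\varepsilon_0,\;te^{t\varepsilon_0}\delta_0}M(x').$$
It is *$\rho$-zCDP on $H$* if, for all such pairs, the Rényi divergences satisfy $D_\alpha(M(x)\|M(x'))\le\alpha\rho t^2$ for every $\alpha>1$. An *extension* of $M$ is an algorithm on all inputs that equals $M$ on $H$.

The next lemma is a standard conversion (see Kasiviswanathan and Smith, 2014).

**Lemma 2.3.** *Let $M$ be $(\varepsilon_0,\delta_0)$-DP on $H$, and let $x,x'\in H$ have distance at most $t$. Let $p,p'$ be densities of $M(x),M(x')$. Then $e^{-2t\varepsilon_0}p\le p'\le e^{2t\varepsilon_0}p$ outside a set of $M(x)$-measure at most $2e^{2t\varepsilon_0}\delta_0/\varepsilon_0$.*

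*Proof.* Assume $t>0$. Put $P=M(x)$, $P'=M(x')$, $a=t\varepsilon_0$ and $b=te^a\delta_0$. For $E=\{p>e^{2a}p'\}$ we have $P(E)\le e^aP'(E)+b\le e^{-a}P(E)+b$. Since $1-e^{-a}\ge ae^{-a}$, this gives $P(E)\le e^{2a}\delta_0/\varepsilon_0$. For $E'=\{p'>e^{2a}p\}$ we have $P(E')\le P'(E')$, and $P'(E')$ obeys the same bound by symmetry. ∎

We write $\bar Q$ for a finite measure $Q$ divided by its total mass.

**Lemma 2.4.** *If $Q\approx_{a,b}Q'$ and both have mass at least $\mu>0$, then $\bar Q\approx_{2a,\,(e^a+1)b/\mu}\bar Q'$.*

*Proof.* The masses satisfy $m'\le e^am+b$. Hence
$$\bar Q(E)\le \frac{e^am'\bar Q'(E)+b}{m}\le e^{2a}\bar Q'(E)+\frac{(e^a+1)b}{m}.$$
The other direction is symmetric. ∎

## 3 Algorithm and Analysis

A *partial dataset* is an element of $(\mathcal U\cup\{*\})^n$, where $*$ marks an erased record. Hamming distance treats $*$ as one more symbol. For a partial dataset $z$, we use the following notation.

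- $\mathcal N_j(z)$ is the set of partial datasets obtained from $z$ by erasing at most $j$ records.
- $z^{-i}$ is $z$ with record $i$ erased.
- $\pi(z)$ is a fixed nearest point of $H$, and $r(z)=d(z,\pi(z))$.
- $P_z=M(\pi(z))$.

Set
$$\lambda=\varepsilon/5,\qquad \ell=\lceil3L/\lambda\rceil,\qquad R=2\ell+1,\qquad k=\min\left\{R,\left\lfloor\frac{L_0}{12\log n}\right\rfloor\right\}.$$
When $\varepsilon\le L$, we have $R\le33L/\varepsilon$. Fix an arbitrary default output $y_0$. Algorithm 1 is the standard method.

> **Algorithm 1: Projection and testing**
>
> 1. Sample $J\in\{0,\dots,2\ell\}$ with $\Pr[J=j]\propto e^{-\lambda|j-\ell|}$.
> 2. If $J<r(x)$, output $y_0$.
> 3. Otherwise, output a sample from $P_x$.

Our algorithm changes only the last step. For a real function $F$ on partial datasets, define
$$UF(z)=\max_{z'\in\mathcal N_k(z)}\{F(z')-\lambda d(z,z')\},\qquad CF(z)=\min_{z'\in\mathcal N_k(z)}\{UF(z')+\lambda d(z,z')\}.$$
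The first operator raises values that are too low compared with those of erased versions of $z$. The second lowers values that are too high. Put $\varepsilon_1=\lambda k/(40R)$.

> **Algorithm 2: Likelihood clipping**
>
> 1. Run steps 1 and 2 of Algorithm 1.
> 2. For $z\in\mathcal N_{2k+1}(x)$, let $p_z$ be the density of $P_z$ with respect to a common measure, and let $F_y(z)=\log p_z(y)$.
> 3. Let $Y_x$ be the set of outputs $y$ with $p_x(y)>0$ and
> $$|F_y(z)-F_y(x)|\le4\varepsilon_1\big(r(x)+d(x,z)\big)\quad\text{for all }z\in\mathcal N_{2k+1}(x).$$
> 4. Let $Q_x$ have density $q_x(y)=\exp(CF_y(x))$ on $Y_x$, and $q_x(y)=p_x(y)$ elsewhere.
> 5. Output a sample from $\bar Q_x$.

Step 2 involves finitely many measures, so a common dominating measure exists. Since $C$ commutes with adding constants, $Q_x$ does not depend on which one is used.

**Theorem 3.1.** *Let $n\ge2$, $0<\delta\le1/n$, $\delta\le\varepsilon\le L$ and $0<\delta_0\le\delta^{100}$. Suppose that $M$ is $(\varepsilon_0,\delta_0)$-DP on $H$, where*
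$$\varepsilon_0\le10^{-6}\min\left\{\varepsilon,\ \frac{\varepsilon^2L_0}{L\log n}\right\}.$$
*Then Algorithm 2 is an $(\varepsilon,\delta)$-DP extension of $M$.*

Section 3.1 proves the theorem, and Section 3.2 applies it to concentrated privacy.

### 3.1 Analysis of Differential Privacy

Since $L_0\ge100\log n$, we have $k\ge1$ and $k\ge\min\{R,L_0/(24\log n)\}$. Therefore
$$\varepsilon_1\ge\frac{\varepsilon}{200}\min\left\{1,\frac{\varepsilon L_0}{792L\log n}\right\}\ge\varepsilon_0,$$
so $M$ is $(\varepsilon_1,\delta_0)$-DP on $H$. Put $w=16R\varepsilon_1=2\lambda k/5$. We will use
$$2w<\lambda k,\qquad w\le3L,\qquad4\varepsilon_1\le\lambda,\qquad 1/\varepsilon_1\le6600L/\varepsilon^2\le6600\,\delta^{-3}.\tag{1}$$

**Lemma 3.2** (The test). *The indicator of $J\ge r(x)$ is $(\lambda,\delta^3)$-DP. It always equals one if $x\in H$, and always equals zero if $r(x)\ge R$.*

*Proof.* The function $r$ changes by at most one between neighbors. The laws of $J$ and $J-1$ have ratio in $[e^{-\lambda},e^\lambda]$ on their common support. Each has mass at most $e^{-\lambda\ell}\le\delta^3$ outside it. The remaining claims follow from $0\le J<R$. ∎

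The next lemma says that $C$ turns bounded oscillation into bounded sensitivity, and that it is inactive where $F$ already varies slowly.

**Lemma 3.3** (Clipping). *Let $x$ be a dataset, and suppose that $|F(z)-F(x)|\le w$ on $\mathcal N_{2k+1}(x)$. Then:*

1. *$|CF(x)-F(x)|\le w$.*
2. *$|CF(x)-CF(x^{-i})|\le\lambda$ for every $i$.*
3. *If also $|F(z)-F(x)|\le\lambda d(x,z)$ on $\mathcal N_{2k+1}(x)$, then $CF(x)=F(x)$.*

*Proof.* Let $I=[F(x)-w,F(x)+w]$. For $z\in\mathcal N_{k+1}(x)$, the value $UF(z)$ lies between $F(z)$ and the maximum of $F$ on $\mathcal N_k(z)$. Hence it belongs to $I$. Any maximizer $z'$ satisfies $\lambda d(z,z')\le2w<\lambda k$, so it erases at most $k-1$ records of $z$.

In the same way, for $z\in\mathcal N_1(x)$ we have $CF(z)\in I$, and any minimizer erases at most $k-1$ records of $z$. This proves part 1.

Let $z\in\mathcal N_k(x)$ have record $i$ present. A maximizer for $UF(z^{-i})$ lies in $\mathcal N_k(z)$, so
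$$UF(z^{-i})\le UF(z)+\lambda.\tag{2}$$
Likewise, a minimizer for $CF(x^{-i})$ lies in $\mathcal N_k(x)$, so $CF(x)\le CF(x^{-i})+\lambda$.

For the reverse inequality, let $z$ be a minimizer for $CF(x)$. If record $i$ is erased in $z$, then $z\in\mathcal N_k(x^{-i})$ and $CF(x^{-i})\le CF(x)-\lambda$. Otherwise $d(x^{-i},z^{-i})=d(x,z)$, and (2) gives
$$CF(x^{-i})\le UF(z^{-i})+\lambda d(x,z)\le CF(x)+\lambda.$$
This proves part 2.

Under the hypothesis of part 3, $UF(x)=F(x)$. Also $UF(z)+\lambda d(x,z)\ge F(z)+\lambda d(x,z)\ge F(x)$ for all $z\in\mathcal N_k(x)$. So the minimum defining $CF(x)$ equals $F(x)$. ∎

**Lemma 3.4** (Exceptional outputs are rare). *Let $r(x)\le R$ and $\eta=2e^w\sqrt{\delta_0}/\varepsilon_1$. Then $P_x(Y_x^c)\le\eta$. For each $y\in Y_x$, the function $F_y$ satisfies the hypothesis of Lemma 3.3.*

*Proof.* For $z\in\mathcal N_{2k+1}(x)$, put $t=2(r(x)+d(x,z))$. Then $t\le2(R+2k+1)\le8R$, so $2t\varepsilon_1\le w$. This gives the second claim.

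Since $\pi(z)$ is a nearest point to $z$,
$$d(\pi(x),\pi(z))\le2d(\pi(x),z)\le t.$$
By Lemma 2.3, the condition in step 3 fails for this $z$ with $P_x$-probability at most $2e^w\delta_0/\varepsilon_1$. There are at most $(n+1)^{2k+1}\le n^{6k}\le\delta_0^{-1/2}$ choices of $z$. ∎

*Proof of Theorem 3.1.* **Agreement on $H$.** Let $x\in H$. The test always passes. Since $r(x)=0$ and $4\varepsilon_1\le\lambda$, part 3 of Lemma 3.3 gives $q_x=p_x$ on $Y_x$. The same holds elsewhere by definition. Hence the output has law $M(x)$.

**Privacy.** Let $x,x'$ differ in record $i$. If either has distance more than $R$ from $H$, then both have distance at least $R$, and both runs output $y_0$. So assume $r(x),r(x')\le R$. Use one dominating measure for both constructions.

By part 1 of Lemma 3.3,
$$e^{-w}p_x\le q_x\le e^wp_x\quad\text{everywhere},\tag{3}$$
and similarly for $x'$. Since $x^{-i}=x'^{-i}$, part 2 gives $q_x\le e^{2\lambda}q_{x'}$ on $Y_x\cap Y_{x'}$.

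It remains to bound the mass outside this intersection. We have $d(\pi(x),\pi(x'))\le2R+1\le8R$. By Lemma 2.3, $p_x\le e^wp_{x'}$ outside a set of $P_x$-measure at most $\eta$. With Lemma 3.4, this gives $P_x(Y_{x'}^c)\le e^w\eta+\eta$. By (3),
$$Q_x(Y_x^c\cup Y_{x'}^c)\le3e^{2w}\eta.$$
The argument is symmetric in $x$ and $x'$, so $Q_x\approx_{2\lambda,\,3e^{2w}\eta}Q_{x'}$.

Both measures have mass at least $e^{-w}$ by (3). Lemma 2.4 gives $\bar Q_x\approx_{4\lambda,b}\bar Q_{x'}$, where by (1) and $\delta\le1/2$,
$$b=3(e^{2\lambda}+1)e^{3w}\eta\le\frac{12e^{4w}\sqrt{\delta_0}}{\delta\varepsilon_1}\le79200\,\delta^{34}\le\delta^{17}.$$
The output is a function of the test result and an independent sample from $\bar Q_x$. By Lemma 3.2, the privacy parameters are $5\lambda=\varepsilon$ and $\delta^3+\delta^{17}\le\delta$. ∎

### 3.2 Concentrated Privacy and Noisy Gradient Descent

Concentrated privacy gives a guarantee for every $\delta_0$, so we may choose the most useful one.

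**Corollary 3.5.** *There is an absolute constant $c>0$ such that the following holds for $n\ge2$, $0<\delta\le1/n$ and $\delta\le\varepsilon\le\log n$. If $M$ is $\rho$-zCDP on $H$ with $\rho\le c\,\varepsilon^3/(L\log n)$, then $M$ has an $(\varepsilon,\delta)$-DP extension.*

*Proof.* Set $L_0=100L\log n/\varepsilon\ge100L$ and $\varepsilon_0=3\sqrt{\rho L_0}$. By the conversion of Bun and Steinke (2016, Proposition 1.3), inputs in $H$ at distance $t$ satisfy $M(x)\approx_{a,\delta_0}M(x')$ with $a=\rho t^2+2t\sqrt{\rho L_0}$.

If $t\varepsilon_0<L_0$, then $\rho t^2\le t\sqrt{\rho L_0}$, so $a\le t\varepsilon_0$. If $t\varepsilon_0\ge L_0$, the condition in Definition 2.2 is vacuous. Thus $M$ is $(\varepsilon_0,\delta_0)$-DP on $H$. For small $c$ we have $\varepsilon_0\le10^{-6}\varepsilon$, and Theorem 3.1 applies. ∎

**Corollary 3.6.** *Let $n,\varepsilon,\delta$ be as in Corollary 3.5. Suppose that $\|g(\theta;x)-g(\theta;x')\|_2\le G\,d(x,x')$ for all $\theta$ and all $x,x'\in H$. From a fixed starting point, run $T$ steps of*
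$$\theta_{t+1}=\theta_t-\gamma\,\big(g(\theta_t;x)+\xi_t\big),\qquad\xi_t\sim N(0,\Delta^2I).$$
*If $\Delta\ge C_1G\sqrt{TL\log n}/\varepsilon^{3/2}$ for a large enough absolute constant $C_1$, then the algorithm that outputs this trajectory on $H$ has an $(\varepsilon,\delta)$-DP extension.*

*Proof.* For inputs in $H$ at distance $t$, each step has conditional Rényi divergence at most $\alpha G^2t^2/(2\Delta^2)$. These bounds add under adaptive composition (Bun and Steinke, 2016). Apply Corollary 3.5 with $\rho=TG^2/(2\Delta^2)$. ∎

The map $g$ need not be a sum over records. The noise exceeds the usual level by a factor of $O(\sqrt{\log n/\varepsilon})$, in any dimension. The trajectory has the same law on $H$, so every convergence guarantee proved there at this noise level also holds for the extension.

## 4 Lower Bound

**Theorem 4.1.** *There are absolute constants $c,C_2>0$ such that the following holds. Let $0<\delta\le1/n$, $\delta\le\beta\le c$, $L_\beta=\log(1/\beta)$, and*
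$$n^{-1/20}L_\beta\le\varepsilon\le c\min\{L_\beta,\log n\}.$$
*There exist a set $H\subseteq\{0,1\}^n$, a search problem, and an algorithm $M$ with these properties.*

1. *For every $\delta_0\in(0,1/n]$, $M$ is $(\varepsilon_0,\delta_0)$-DP on $H$ with $\varepsilon_0=C_2\min\{\varepsilon,\ \varepsilon^2L_0/(L_\beta\log n)\}$.*
2. *$M$ is $\rho$-zCDP on $H$ with $\rho=C_2\varepsilon^3/(L_\beta\log n)$.*
3. *$M$ fails with probability at most $\beta$ on each input in $H$. Every $(\varepsilon,\delta)$-DP algorithm on $\{0,1\}^n$ fails with probability more than $2\beta$ on some input in $H$.*

In particular, no $(\varepsilon,\delta)$-DP algorithm is within total variation distance $\beta$ of $M$ on all of $H$. Taking $\beta=\delta$ gives the lower bounds in Theorem 1.1. They hold for larger universes as well, by restriction to two symbols.

**Construction.** Put
$$K=\left\lfloor\frac{L_\beta}{16\varepsilon}\right\rfloor,\qquad m=2K^2,\qquad N=\lfloor\sqrt n\rfloor,\qquad s=256\,\varepsilon.$$
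For small $c$, the hypotheses force $n$ and $K$ to be large, and $L_\beta/(32\varepsilon)\le K\le n^{1/20}$. We fix all but the first $N$ records to zero and work in $\{0,1\}^N$.

Let $H$ be a maximal subset with pairwise distances greater than $K$. By maximality, every input is within distance $K$ of $H$.

Write $|x|_S=\sum_{i\in S}x_i$. The search problem is to output a pair $(S,v)$, where $S\subseteq[N]$ has size $m$ and $\big|v-|x|_S\big|<K/2$. The algorithm $M$ samples $S$ uniformly and outputs
$$\big(S,\ |x|_S+\mathrm{Lap}(1/s)\big).$$
It fails with probability $e^{-sK/2}\le\beta$.

### 4.1 Privacy on the Code

**Lemma 4.2.** *The algorithm $M$ satisfies parts 1 and 2 of Theorem 4.1.*

*Proof.* Let $x,x'\in H$ have distance $t>K$. Let $h$ be the number of positions in $S$ where they differ. The set $S$ has the same law under both inputs. Hence the privacy loss $Z=\log(dM(x)/dM(x'))$ satisfies $|Z|\le sh\le st$. In particular, $M$ is $(s,0)$-DP on $H$.

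For large $n$ we have $em/N\le n^{-1/4}$. Let $u\ge tn^{-1/8}$ and $j=\lceil u\rceil$. A union bound gives
$$\Pr[h\ge u]\le\binom tj\Big(\frac mN\Big)^j\le\Big(\frac{etm}{jN}\Big)^j\le n^{-u/8}.\tag{4}$$

**Approximate privacy.** Take $u=8L_0t/(K\log n)$, which is at least $t/K\ge tn^{-1/8}$. By (4), $\Pr[h\ge u]\le e^{-L_0t/K}\le\delta_0$. Thus $M(x)\approx_{su,\delta_0}M(x')$, and $su/t=O(\varepsilon^2L_0/(L_\beta\log n))$.

**Concentrated privacy.** Put $\kappa=t/\sqrt{K\log n}$. Then $\kappa\ge tn^{-1/8}$ and $\kappa^2\ge t/\log n$. Since $h\le t$, (4) implies that for all $u\ge\kappa$,
$$\Pr[h\ge u]\le\exp\Big(-\frac{u^2\log n}{8t}\Big)\le\exp\Big(-\frac{u^2}{8\kappa^2}\Big).$$
So $Z$ has sub-Gaussian norm $O(s\kappa)$ under $M(x)$.

Two distributions whose log-likelihood ratio is bounded by $a$ in absolute value have KL divergence at most $a^2/2$ (Bun and Steinke, 2016). Applying this given $S$ yields $\mathbb EZ\le s^2\mathbb Eh^2/2=O(s^2\kappa^2)$. Therefore
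$$D_\alpha(M(x)\|M(x'))=\frac{\log\mathbb Ee^{(\alpha-1)Z}}{\alpha-1}\le\mathbb EZ+O\big((\alpha-1)s^2\kappa^2\big)=O\Big(\frac{\alpha s^2t^2}{K\log n}\Big).$$
Substituting $s$ and $K$ gives part 2. ∎

### 4.2 No Private Algorithm Solves the Problem

We would like to flip $K$ records of $S$ and apply group privacy. However, $S$ is part of the output, and a union bound over its values would be too costly. Instead we average over a random input and flip one record at a time. This loses only a factor of $N$ in the additive term.

**Lemma 4.3.** *If an $(\varepsilon,\delta)$-DP algorithm $A$ fails with probability at most $\tau$ on every $x\in\{0,1\}^N$, then*
$$\tfrac12\le e^{K\varepsilon}(10\tau+9KN\delta).$$

*Proof.* Let $x$ be uniform and $(S,v)\sim A(x)$. We may assume that $\Pr[|x|_S\le K^2]\ge1/2$. Otherwise, complement the input and replace $v$ by $m-v$, which preserves both hypotheses.

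For $0\le j\le K$ and $0\le a\le m$, define
$$\omega_j(a)=\mathbf 1[0\le a-j\le K^2]\;\binom m{a-j}\Big/\binom ma,$$
$$\phi_j(x;S,v)=\omega_j(|x|_S)\;\mathbf 1\big[v<|x|_S-j+K/2\big].$$
If $a\le K^2$, then $\omega_j(a)\le1$. For larger $a$,
$$\omega_j(a)\le\binom m{K^2}\Big/\binom m{K^2+K}=\prod_{i=1}^K\frac{K^2+i}{K^2-i+1}\le\Big(\frac{K+1}{K-1}\Big)^K\le9.$$
Hence $0\le\phi_j\le9$. Let $u_j=\mathbb E\,\phi_j(x;A(x))$.

The function $\phi_0$ equals one on correct outputs with $|x|_S\le K^2$. The function $\phi_K$ vanishes on all correct outputs. So
$$u_0\ge\tfrac12-\tau,\qquad u_K\le9\tau.\tag{5}$$

Fix $j<K$. On the support of $\phi_j$ we have $|x|_S<m$. Thus we can write $\phi_j=\sum_{i=1}^N\chi_i$, where
$$\chi_i(x;S,v)=\phi_j(x;S,v)\,\frac{\mathbf 1[i\in S,\ x_i=0]}{m-|x|_S}$$
on that support and $\chi_i=0$ elsewhere. Let $x^{\oplus i}$ be $x$ with bit $i$ flipped. Since $0\le\chi_i\le9$, privacy gives, for each fixed $x$ and $i$,
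$$\mathbb E\,\chi_i(x;A(x))\le e^\varepsilon\,\mathbb E\,\chi_i(x;A(x^{\oplus i}))+9\delta.$$
Sum over $i$, average over $x$, and substitute $x^{\oplus i}$ for $x$ on the right. This yields
$$u_j\le e^\varepsilon\,\mathbb E\sum_i\chi_i(x^{\oplus i};A(x))+9N\delta.$$

Let $a=|x|_S$. Only the $a$ indices $i\in S$ with $x_i=1$ contribute to the inner sum. Using $\binom ma=\binom m{a-1}\frac{m-a+1}a$, for $a\ge1$ we obtain
$$\sum_i\chi_i(x^{\oplus i};S,v)=\frac{a\,\omega_j(a-1)}{m-a+1}\,\mathbf 1\big[v<a-1-j+K/2\big]=\phi_{j+1}(x;S,v).$$
For $a=0$, both the sum and $\phi_{j+1}$ vanish. Hence $u_j\le e^\varepsilon u_{j+1}+9N\delta$. Iterating gives $u_0\le e^{K\varepsilon}(u_K+9KN\delta)$, and (5) completes the proof. ∎

*Proof of Theorem 4.1.* Only the last claim remains. Suppose that an $(\varepsilon,\delta)$-DP algorithm fails with probability at most $2\beta$ on all of $H$. Every input in $\{0,1\}^N$ is within distance $K$ of $H$. By group privacy, the algorithm fails with probability at most $\tau=e^{K\varepsilon}(2\beta+K\delta)$ on each such input. Lemma 4.3 then gives
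$$\tfrac12\le e^{2K\varepsilon}(20\beta+19KN\delta).$$
We have $e^{2K\varepsilon}\le\beta^{-1/8}$. Also $KN\le n^{3/4}\le\delta^{-3/4}$, so $KN\delta\le\beta^{1/4}$. Thus $\frac12\le39\beta^{1/8}$, which is false for small enough $c$. ∎

## 5 Conclusion

The constant-factor extension theorem for pure differential privacy does not hold for approximate or concentrated privacy. In the parameter range of Theorem 1.1, clipping log-likelihoods achieves the smallest possible loss up to constants. Our algorithm needs output densities and nearest points of $H$, and it would be useful to identify promises for which it can be made efficient. Our lower bound uses a published minibatch and Laplace noise, so it leaves open whether Corollary 3.6 is optimal for purely Gaussian mechanisms.

## Appendix A: Extension Without Product Structure

Let the inputs be the vertices of a finite connected graph, and let $d$ be the graph distance. There are no records to erase, and the degree may be arbitrarily large. We therefore clip against a random sample of nearby inputs.

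**Theorem A.1.** *Let $0<\delta\le1/2$, $\delta\le\varepsilon\le L$ and $0<\delta_0\le\delta^{100}$. If $M$ is $(\varepsilon_0,\delta_0)$-DP on $H$ with*
$$\varepsilon_0\le10^{-6}\min\{\varepsilon,\ \varepsilon^2L_0/L^2\},$$
*then $M$ has an $(\varepsilon,\delta)$-DP extension.*

Theorem 4.1, with $n=\lfloor1/\delta\rfloor$ and $\beta=\delta$, shows that this is tight within its range of $\varepsilon$.

*Proof.* Keep $\lambda,R,\pi,r$ and $P_x$ from Section 3, and let $p_x$ be densities with respect to a common measure. Redefine
$$B=\lceil\delta^{-12}\rceil,\qquad k=\min\{R,\lfloor L_0/(26L)\rfloor\},\qquad\varepsilon_1=\frac{\lambda k}{40R}.$$
Then $k\ge1$, $B^k\le\delta_0^{-1/2}$, $\varepsilon_1\ge\varepsilon_0$ and $4R\varepsilon_1=\lambda k/10\le L$.

Write $\mathsf E_a(Q',Q)=\int(q'-e^aq)_+$. This is the least $b$ such that $Q'(E)\le e^aQ(E)+b$ for all $E$, and it is jointly convex in the two measures.

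**Reduction to an average.** Let $\mathcal E$ be the set of ordered pairs of neighbors that are both within distance $R$ of $H$. We may assume it is nonempty. By the test of Lemma 3.2, it suffices to find probability measures $\bar Q_x$, equal to $M(x)$ on $H$, with
$$\mathsf E_{2\lambda}(\bar Q_{x'},\bar Q_x)\le\delta/2\quad\text{for all }(x,x')\in\mathcal E.$$
These are finitely many convex constraints on a convex set. By the minimax theorem, it suffices to achieve average value at most $\delta/4$ under each distribution $\nu$ on $\mathcal E$. By symmetrizing $\nu$, it suffices to achieve $\delta/8$ under each symmetric distribution. Fix a symmetric $\nu$.

**Construction.** If $x$ is outside the support of the marginal of $\nu$, put $Q_x=P_x$. Otherwise grow a random $B$-ary tree of depth $k$ with root label $x$. The children of a node labeled $z$ receive independent labels from $\nu(\cdot\mid z)$. Define
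$$g_x^{(j)}=\max\{e^{-\lambda i}p_z:\ \text{a node of depth }i\le j\text{ has label }z\},\qquad q_x=\mathbb E\,g_x^{(k)}.$$

For a node of depth $i\ge1$ with label $z$, put $t=2(r(x)+i)\le4R$. As in Lemma 3.4, $d(\pi(x),\pi(z))\le t$. The *excess* $(p_z-e^{t\varepsilon_1}p_x)_+$ of this node therefore has integral at most $4R\delta_0/\delta$. There are at most $2B^k$ such nodes, and $R\le33\delta^{-2}$. So the total excess has integral at most $264\,\delta^{47}\le\delta^{38}$.

For every realization of the tree, this has three consequences.

- Since $t\varepsilon_1\le L$, we have $\int g_x^{(k)}\le2/\delta$.
- Since $t\varepsilon_1\le\lambda k$, we have $\int(g_x^{(k)}-g_x^{(k-1)})\le\delta^{38}$.
- If $x\in H$, then $t\varepsilon_1\le\lambda i$, so $\int(g_x^{(k)}-p_x)\le\delta^{38}$.

**Comparison with a random neighbor.** Fix $x$. Let $G_0,\dots,G_B$ be independent copies of $g_{x'}^{(k-1)}$, each with its own $x'\sim\nu(\cdot\mid x)$. We can realize $g_x^{(k)}$ as $\max\{p_x,\ e^{-\lambda}\max_{i\ge1}G_i\}$. Pointwise,
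$$\sum_{i=0}^B\Big(G_i-\max_{l\ne i}G_l\Big)_+\le\max_iG_i\le\max_{i\ge1}G_i+\max_{i<B}G_i.$$
By exchangeability and the first consequence,
$$\mathbb E\int\big(G_0-e^\lambda g_x^{(k)}\big)_+\le\frac2B\cdot e^\lambda\cdot\frac2\delta\le4\delta^{10}.$$
By the second consequence, and Jensen's inequality given $x'$,
$$\mathbb E_{(x,x')\sim\nu}\int(q_{x'}-e^\lambda q_x)_+\le4\delta^{10}+\delta^{38}.$$

**Normalization.** Replace $q_x$ by $p_x$ for $x\in H$, and let $Q_x$ be the measure with density $q_x$. By the third consequence, the replacement adds at most $e^\lambda\delta^{38}$ to the last bound. Hence $\mathbb E_\nu\,\mathsf E_\lambda(Q_{x'},Q_x)\le5\delta^{10}$.

Every $Q_x$ has mass at least one. Apply Lemma 2.4 to each pair, with $b=\mathsf E_\lambda(Q_{x'},Q_x)+\mathsf E_\lambda(Q_x,Q_{x'})$. Since $\nu$ is symmetric,
$$\mathbb E_\nu\,\mathsf E_{2\lambda}(\bar Q_{x'},\bar Q_x)\le(e^\lambda+1)\cdot10\,\delta^{10}\le20\,\delta^9\le\delta/8.\qquad∎$$
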